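# Sharp Dimension Thresholds for the Convergence of Objective Values in the Warm-Started Absolute Value Fuzzy Penalty Function Method

Claude

*Autonomous unpublished manuscript*

*Abstract:* - When a penalty function method is applied to a feasible crisp problem, the objective values of the iterates converge. For the absolute value fuzzy penalty function method, the published convergence theorem concerns only cluster points. We determine how far it can be strengthened for bounded warm-started runs, in which each iterate is no worse than its predecessor for the current penalty function. No constraint qualification is assumed. The fuzzy objective values converge along all such runs of all convex problems in $n$ variables if and only if $n\le 2$ and the ratios of consecutive penalty parameters are bounded. For invex problems with a continuous objective, the condition is $n=1$ and bounded ratios. The main result is a single convex problem in three variables which, for every sequence of penalty parameters increasing to infinity, has a bounded warm-started run of nondominated solutions with divergent objective values. This problem violates the Slater condition, as every convex example must. Under the Slater condition and bounded ratios, the same objective still admits arbitrarily many oscillations.

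*Key-Words:* - fuzzy optimization, absolute value penalty function method, warm start, nondominated solution, convex fuzzy function, invex fuzzy function, convergence, counterexample.

## 1 Introduction

An objective with imprecise data is often modeled by a function whose values are fuzzy numbers. Such values are compared through the endpoints of their α-cuts, so a fuzzy optimization problem has a continuum of nested criteria. Optimality conditions for its nondominated solutions are available under convexity and under several forms of invexity, [2], [3], [4]. Exact penalization has been studied for interval-valued problems in [5], [6].

Antczak, [1], extended the absolute value penalty function method to nonsmooth invex fuzzy problems. His algorithm repeatedly increases the penalty parameter and, starting at the current point, finds a weakly nondominated solution of the new penalized problem. His convergence theorem concerns feasible limits of subsequences, and he discusses the choice of the parameters and of the starting points through examples.

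More is true in the crisp case. There the objective values of the iterates increase to a limit, in every dimension and for every increasing sequence of parameters, [7]. Some scalar results fail for vector problems, [8], although cluster points remain weakly efficient, [9], and results of the scalar type can be recovered by selecting iterates with a monotone auxiliary function, [10]. The algorithm of [1] has no such function. If successive iterates are unrelated, they can jump between different solutions. A warm start by a descent method restricts these jumps, because any deterioration of any endpoint must be paid for by a decrease of the penalty term, which tends to zero. It is therefore natural to ask whether warm starts, together with a careful choice of the penalty parameters, make the fuzzy objective values converge.

In this article, we answer this question in every dimension and for every increasing, unbounded sequence of parameters. We consider bounded runs and assume no constraint qualification.

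Our main result, Theorem 3, is negative. We construct one convex fuzzy problem in three variables on which every choice of the parameters, even an adaptive one, admits a warm-started run that oscillates forever. Three variables are necessary if consecutive parameters have bounded ratios: in that case the values converge for every convex problem in the plane (Theorem 2). For invex problems with a continuous objective, the threshold drops by one (Theorems 1 and 4). Thus the passage from convexity to invexity made in [1] loses a convergence property. Theorem 5 collects these results as two equivalences. The divergent examples violate the Slater condition. This condition is a standing assumption of [1], but the convergence proof there does not use it. Its role is described in Remark 2 and Corollary 1.

The closest geometric work concerns descent curves. Bounded self-contracted planar curves have finite length, [12]. Bounded curves with the weaker λ-cone property have finite length in the plane, but not always in three dimensions, [13]. Our iterates share with gradient orbits of convex functions the property that their future lies in a half-space. However, they satisfy no angle condition, so those results do not apply.

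Two ideas in our construction have earlier sources. Building a convex function around prescribed nested sets by rapidly decreasing its slopes is a classical device. It was used in [11] to obtain nonconvergent iterates in crisp convex optimization. The superposition of scales in Lemma 3 is in the spirit of the failure of the Young integral at Hölder exponent $1/2$, [14]. The additional idea here is to give each step of the run its own affine piece of the objective, which supports one α-cut at that step and does not affect the objective value at any iterate.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t^+=\max\{t,0\}$. The set of fuzzy numbers is $\mathcal F(R)$, and the α-cuts of $\tilde u\in\mathcal F(R)$ are $[u^L_\alpha,u^R_\alpha]$, $\alpha\in[0,1]$. As in [1], the 1-cut may be an interval. If $u^L_\alpha$ is continuous and nondecreasing in α, $u^R_\alpha$ is continuous and nonincreasing, and $u^L_1\le u^R_1$, then these intervals are the cuts of a fuzzy number, [15]. We use the metric
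$$d_\infty(\tilde u,\tilde v)=\sup_{\alpha\in[0,1]}\max\{|u^L_\alpha-v^L_\alpha|,\ |u^R_\alpha-v^R_\alpha|\}.$$

**Definition 1.** We write $\tilde u\le\tilde v$ if $u^L_\alpha\le v^L_\alpha$ and $u^R_\alpha\le v^R_\alpha$ for all α. Following [1], [2], we write $\tilde u\prec\tilde v$ if, in addition, all the left inequalities are strict or all the right inequalities are strict.

**Definition 2.** The *endpoint functions* of $\tilde f:R^n\to\mathcal F(R)$ are the members of the family
$$\mathcal E=\{f^L_\alpha,f^R_\alpha:\alpha\in[0,1]\}.$$
The mapping $\tilde f$ is *convex* if every $f\in\mathcal E$ is convex. It is *continuous* if it is continuous with respect to $d_\infty$.

**Definition 3.** A locally Lipschitz function $f:R^n\to R$ is *invex* with respect to $\eta:R^n\times R^n\to R^n$ if
$$f(x)-f(\hat x)\ge\xi^T\eta(x,\hat x)$$
for all $x,\hat x\in R^n$ and all ξ in the Clarke generalized gradient $\partial f(\hat x)$, [16].

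**Proposition 1.** If $\tilde f$ is convex, then its endpoint functions have a common Lipschitz constant on each ball. In particular, $\tilde f$ is continuous.

*Proof.* Since $f^L_0\le f\le f^R_0$ for $f\in\mathcal E$, the family is pointwise bounded. A pointwise bounded family of convex functions on $R^n$ is equi-Lipschitz on compact sets, [17, Theorem 10.6]. ∎

We also need the following standard consequence of the one-dimensional area formula.

**Proposition 2.** [18] Let φ be a Lipschitz function on a compact interval, and let $Z$ be a null set. For almost every $c\in R$, the set $\varphi^{-1}(c)$ is finite, is disjoint from $Z$, and contains only points at which $\varphi'$ exists and is nonzero.

## 3 The Fuzzy Optimization Problem and the Warm-Started Algorithm

We consider the problem
$$\tilde f(x)\to\min\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m.\tag{FO}$$
Throughout, the endpoint functions and the constraints are locally Lipschitz on $R^n$, and the feasible set Ω is nonempty. We call (FO) *convex* if $\tilde f$ and all $g_i$ are convex. We call it *invex* if all endpoint functions and all $g_i$ are invex with respect to one function η. A convex problem is invex with $\eta(x,\hat x)=x-\hat x$.

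Put $p(x)=\sum_i g_i(x)^+$. For $\rho>0$, the penalized problem is
$$\tilde P(x,\rho)=\tilde f(x)+\rho p(x)\to\min,\qquad x\in R^n.\tag{FP(ρ)}$$
Its endpoint functions are $f+\rho p$, $f\in\mathcal E$.

**Definition 4.** A point $\hat x$ is a *weakly nondominated solution* of (FP(ρ)) if no $x$ satisfies $\tilde P(x,\rho)\prec\tilde P(\hat x,\rho)$. It is a *nondominated solution* if $\tilde P(x,\rho)\le\tilde P(\hat x,\rho)$ implies $\tilde P(x,\rho)=\tilde P(\hat x,\rho)$. Solutions of (FO) are defined in the same way, with $\tilde f$ restricted to Ω.

A nondominated solution in this sense is both nondominated and weakly nondominated in the sense of [1]. Our positive results assume only weak nondominance, whereas the iterates in our examples are nondominated.

**Definition 5.** A *schedule* is a sequence $0<\rho_0<\rho_1<\dots$ tending to infinity. It has *bounded ratios* if $\rho_{k+1}\le q\rho_k$ for some $q$ and all $k$. A *warm-started run* is a sequence $(x_k)$ such that, for every $k$, the point $x_k$ is a weakly nondominated solution of (FP($\rho_k$)) and
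$$\tilde P(x_{k+1},\rho_{k+1})\le\tilde P(x_k,\rho_{k+1}).\tag{1}$$

These are the sequences generated by the algorithm of [1, Section 6] when its stopping test is omitted and each subproblem is solved by a descent method started at the previous solution. Condition (1) is not formally imposed in [1], and imposing it makes our negative results stronger.

For a run, we write
$$p_k=p(x_k),\qquad \varepsilon_k=\rho_k(p_k-p_{k+1}).$$
Condition (1) then reads
$$f(x_{k+1})-f(x_k)\le\rho_{k+1}(p_k-p_{k+1})\quad\text{for all }f\in\mathcal E.\tag{2}$$
Weak nondominance implies that, for every $x\in R^n$,
$$f(x_k)+\rho_kp_k\le f(x)+\rho_kp(x)\quad\text{for some }f\in\mathcal E.\tag{3}$$

**Remark 1.** Theorem 8 of [1] asserts that feasible cluster points are weakly nondominated. We do not use this theorem. Its conclusion holds in our main example, but in general it needs a further hypothesis. Indeed, let $f^L_\alpha(x)=-|x|$, $f^R_\alpha(x)=-x^+$ and $g(x)=x^3$. The point $x_k=(3\rho_k)^{-1/2}$ is the unique minimizer of $f^R_\alpha+\rho_kp$, so it is nondominated. These points tend to $0$, while $\tilde f(-1)\prec\tilde f(0)$.

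**Lemma 1.** Let $\tilde f$ be continuous, and let $(x_k)$ be a bounded warm-started run.

i) The sequence $(p_k)$ is nonincreasing, $\operatorname{dist}(x_k,\Omega)\to0$ and $\rho_kp_k\to0$. In particular, $0\le\varepsilon_k\to0$.

ii) If $\rho_{k+1}\le q\rho_k$, then $f(x_{k+1})-f(x_k)\le q\varepsilon_k$ for all $f\in\mathcal E$.

iii) If $f(x_k)$ converges for every $f\in\mathcal E$, then $\tilde f(x_k)$ converges in $d_\infty$. This is the case if some iterate is feasible.

*Proof.* Suppose that $p_{k+1}>p_k$. Then (2) gives $f(x_{k+1})-f(x_k)<\rho_k(p_k-p_{k+1})$ for all $f\in\mathcal E$, contrary to (3). Hence $(p_k)$ is nonincreasing, and ii) follows from (2).

For $y\in\Omega$, (3) gives
$$\rho_kp_k\le d_\infty(\tilde f(y),\tilde f(x_k)).$$
Fixing $y$, we obtain $p_k\to0$. Thus all cluster points are feasible, and $\operatorname{dist}(x_k,\Omega)\to0$. Now let $y$ be a point of Ω nearest to $x_k$. Uniform continuity of $\tilde f$ on compact sets yields $\rho_kp_k\to0$.

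If every $f(x_k)$ converges, then $\tilde f$ has the same value at all cluster points. By compactness and continuity, $\tilde f(x_k)$ converges to that value. Finally, if one iterate is feasible, then so are all later ones. By (2), each bounded sequence $f(x_k)$ is then eventually nonincreasing. ∎

**Lemma 2.** Let (FO) be convex, and let $(x_k)$ be a bounded warm-started run. There are a constant $\Lambda>0$ and vectors $\xi_k$ such that $\|\xi_k\|\le\Lambda$ and
$$\xi_k^T(x-x_k)\ge\rho_k(p_k-p(x))\quad\text{for all }x\in R^n.\tag{4}$$

*Proof.* Take a ball containing the run in its interior, and let Λ be a common Lipschitz constant of $\mathcal E$ on it. By (3), $x_k$ minimizes the convex function $\rho_kp(x)+\Lambda\|x-x_k\|$ over this ball. The sum rule gives $\xi_k\in-\rho_k\partial p(x_k)$ with $\|\xi_k\|\le\Lambda$, and (4) is the subgradient inequality. ∎

**Remark 2.** Suppose that a convex problem satisfies the Slater condition, say $g_i(x^\circ)\le-c<0$ for all $i$. If $x_k$ is infeasible, then $p(x_k+t(x^\circ-x_k))\le p_k-tc$ for small $t>0$. By (4), $\rho_kc\le\Lambda\|x^\circ-x_k\|$. Hence every bounded warm-started run becomes feasible, and its values converge. For convex problems, divergence is therefore possible only without the Slater condition.

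## 4 The Convergence of the Method in Low Dimensions

We begin with one variable.

**Theorem 1.** Let (FO) be an invex problem on $R$ with a continuous objective, and let the schedule have bounded ratios. Then $\tilde f(x_k)$ converges along every bounded warm-started run.

*Proof.* Suppose that $g_i(b)>\max\{g_i(a),g_i(c)\}$ for some $a<b<c$. A maximizer of $g_i$ on $[a,c]$ is then interior, hence stationary, and by invexity it is a global minimizer. This is impossible. Therefore, Ω is an interval.

By Lemma 1, we may assume that no iterate is feasible. Every cluster point is then an endpoint of Ω, so each sequence $f(x_k)$, $f\in\mathcal E$, has at most two cluster values. If it had two, it would infinitely often jump from near the smaller to near the larger. This contradicts $f(x_{k+1})-f(x_k)\le q\varepsilon_k\to0$. Lemma 1 iii) now applies. ∎

In the plane, a run could creep along the boundary of Ω in small steps. We show that, for convex data, the penalty term cannot pay for this motion.

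**Theorem 2.** Let (FO) be a convex problem on $R^2$, and let the schedule have bounded ratios. Then $\tilde f(x_k)$ converges along every bounded warm-started run.

*Proof.* Let $\rho_{k+1}\le q\rho_k$ for all $k$. By Lemma 1, we may assume that no iterate is feasible, and it suffices to exclude
$$\liminf f(x_k)<\limsup f(x_k)\tag{5}$$
for each $f\in\mathcal E$. Suppose that (5) holds.

Let $B$ be a closed disc containing the run, and put $K=\Omega\cap B$. All cluster points lie on the boundary of the compact convex set $K$. Taking a feasible $x$ in (4) shows that $\xi_k\ne0$. Put $\nu_k=\xi_k/\|\xi_k\|$. By (4) and the monotonicity of $(p_k)$,
$$\nu_k^T(x_i-x_k)\ge\varepsilon_k/\Lambda\quad(i>k),\qquad \nu_k^T(x-x_k)\ge0\quad(x\in K).\tag{6}$$

*Step 1. Choice of a level.* Let $\gamma(t)$ be the metric projection onto $K$ of a point moving around $\partial B$ at unit speed. This curve is periodic and Lipschitz. Its image contains $\partial K$, because an outer normal ray from any point of $\partial K$ meets $\partial B$.

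Apply Proposition 2 to $f\circ\gamma$ on one period, with $Z$ the set where γ is not differentiable. We obtain $c$, strictly between the two sides of (5), with the following properties. The set $S=\{b\in\partial K:f(b)=c\}$ is finite. Each $b\in S$ equals $\gamma(t)$ for some $t$ at which γ and $f\circ\gamma$ are differentiable and $(f\circ\gamma)'(t)\ne0$.

Fix such $b$ and $t$. Since $f$ is locally Lipschitz, $\gamma'(t)\ne0$, and one of the two unit vectors $e$ parallel to $\gamma'(t)$ satisfies
$$f'(b;e)=-f'(b;-e)=\kappa>0.$$
Hence $\zeta^Te=\kappa$ for all $\zeta\in\partial f(b)$. By upper semicontinuity, the subgradients of $f$ on some open disc $U_b$ centered at $b$ are bounded and satisfy $\zeta^Te\ge\kappa/2$.

Let ν be a unit inner normal of $K$ at $b$, so that $\nu^T(x-b)\ge0$ on $K$. The function $\nu^T\gamma$ has a minimum at $t$, so $\nu\perp e$. Thus the set $\mathcal N$ of all such pairs $(b,\nu)$, $b\in S$, is finite. Let $N\ge1$ bound its cardinality. The mean value theorem for convex functions gives $C\ge1$ such that, for $(b,\nu)\in\mathcal N$ and $x,x'\in U_b$,
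$$\|x'-x\|\le C\big(|f(x')-f(x)|+|\nu^T(x'-x)|\big).\tag{7}$$

*Step 2. Iterates near this level.* Put
$$\lambda=\min\Big\{\frac1{4C},\ \frac1{16NC\Lambda q}\Big\}.$$
There is $\delta>0$ such that every sufficiently large $k$ with $|f(x_k)-c|\le\delta$ can be assigned a pair $(b,\nu)\in\mathcal N$ for which
$$x_k\in U_b,\qquad\|\nu_k-\nu\|\le\lambda.$$
Otherwise, along a subsequence of indices admitting no assignment, we would have $f(x_k)\to c$, $x_k\to b$ and $\nu_k\to\nu$. Then $(b,\nu)\in\mathcal N$ by (6), a contradiction. We take δ so small that $c\pm\delta$ also lie strictly between the two sides of (5).

For an assigned index, put $y_k=\nu^T(x_k-b)$. Since ν is an inner normal, $y_k\ge-\operatorname{dist}(x_k,K)$. By (6) and (7), $y_k\le\lambda\|x_k-b\|\le C\lambda(\delta+|y_k|)$. Therefore,
$$-\operatorname{dist}(x_k,K)\le y_k\le2C\lambda\delta.\tag{8}$$

*Step 3. The cost of a crossing.* The upward steps of $f(x_k)$ tend to zero. Hence there are arbitrarily large indices $u<v$ such that $|f(x_k)-c|\le\delta$ for $u\le k\le v$, and $f(x_v)-f(x_u)\ge\delta$. Put
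$$T=\sum_{k=u}^{v-1}\varepsilon_k,\qquad V=\sum_{k=u}^{v-1}|f(x_{k+1})-f(x_k)|,\qquad \theta=\sup_{k\ge u}\max\{\varepsilon_k,\operatorname{dist}(x_k,K)\}.$$
By Lemma 1 ii), the upward steps add up to at most $qT$, and they exceed the downward steps by at least δ. Thus $\delta\le qT$ and $V\le2qT$.

Fix $(b,\nu)\in\mathcal N$, and let $k_1<\dots<k_r$ be the indices in $[u,v)$ assigned to it, if there are any. For $i<r$, put $\Delta_i=x_{k_{i+1}}-x_{k_i}$, and let $L=\sum_i\|\Delta_i\|$. By (8),
$$\sum_i\nu^T\Delta_i\le H:=2C\lambda\delta+\theta.$$
By (6),
$$0\le\varepsilon_{k_i}/\Lambda\le\nu^T\Delta_i+\lambda\|\Delta_i\|.\tag{9}$$
In particular, $|\nu^T\Delta_i|\le\nu^T\Delta_i+2\lambda\|\Delta_i\|$. Summing (7) gives $L\le C(V+H+2\lambda L)$, and so $L\le2C(V+H)$. Summing (9) and adding $\varepsilon_{k_r}\le\theta$, we get
$$\sum_{i=1}^r\varepsilon_{k_i}\le\theta+\Lambda(H+\lambda L)\le\theta+\Lambda(2H+2C\lambda V)\le(1+2\Lambda)\theta+8C\Lambda q\lambda T.$$
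Summation over $\mathcal N$ yields $T\le N(1+2\Lambda)\theta+T/2$. Consequently,
$$\delta/q\le T\le2N(1+2\Lambda)\theta.$$
This is impossible, since $\theta\to0$ as $u\to\infty$. ∎

## 5 The Divergence of the Method for a Convex Fuzzy Problem in Three Variables

In this section, $x=(h,s,z)$. Along the run, $h$ will increase to $2$ and $s$ will tend to zero, while $z$ travels back and forth between $0$ and $1$. Small rapid oscillations of $s$ will supply the decrease of the penalty term that pays for this motion. The next lemma provides them. We write $\sigma(a\pm)$ for one-sided limits.

**Lemma 3.** Let $I$ be a bounded open interval, and let $\beta,M>0$. There are a finite set $D\subset I$, a locally constant function $\sigma:R\setminus D\to[0,\beta]$, and numbers $w_a\in[-\beta,\beta]$, $a\in D$, such that
$$r_a:=w_a\big(\sigma(a+)-\sigma(a-)\big)>0,\qquad\sum_{a\in D}r_a=M,$$
and, for all $a\in D$ and $h\notin D$,
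$$\begin{aligned}|w_a|\,|\sigma(h)-\sigma(a+)|&\le h-a&&\text{if }h>a,\\ |w_a|\,|\sigma(h)-\sigma(a-)|&\le a-h&&\text{if }h<a.\end{aligned}\tag{10}$$

*Proof.* Call $(D,\sigma,w)$ *admissible* if it has all the stated properties except the value of the sum, if $\max\sigma<\beta$, and if (10) holds with its right-hand sides multiplied by some $\kappa<1$. The triple with $D=\emptyset$ and $\sigma=0$ is admissible. We show that the sum of an admissible triple can be increased by at least $|I|/8$, where $|I|$ is the length of $I$.

Choose $d>0$ so that the points of $I$ at distance greater than $d$ from $D$ form a set of length at least $|I|/2$. For small $t>0$, this set contains at least $|I|/(8t^2)$ closed intervals of length $t^2$ at mutual distances at least $t^2$. Let $E$ be their union. Replace σ by $\sigma+t\mathbf 1_E$, and add the endpoints of the intervals to $D$. Put $w_a=t/2$ at left endpoints and $w_a=-t/2$ at right endpoints. The old numbers $r_a$ do not change, and each new interval adds $t^2$ to the sum.

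At an old point $a$, the left-hand side of (10) grows by at most $\beta t$, and only when $|h-a|\ge d$. Hence (10) holds there with the factor $\kappa+\beta t/d$.

At a new point $a$, the term $t\mathbf 1_E$ contributes at most $t^2/2$, and only when $|h-a|\ge t^2$. The old function contributes at most $\beta t/2$, and only when $|h-a|\ge d$. Hence (10) holds there with the factor $1/2+\beta t/(2d)$.

The new triple is therefore admissible for small $t$. After finitely many repetitions, the sum is at least $M$. Multiplying all $w_a$ by a suitable number in $(0,1]$ makes it equal to $M$. ∎

We now construct the points that the algorithm will visit.

**Lemma 4.** There are points $X_j=(h_j,s_j,z_j)\in[1,2)\times[0,1]^2$, $j\ge0$, a set of indices $J$, and numbers $w_j\in[-1,1]$, $j\in J$, with the following properties. Define affine functions by
$$\ell_j(x)=\begin{cases}(h_j+h_{j+1})h-h_jh_{j+1}+w_j(s-s_j)&\text{if }j\in J,\\ 6h&\text{if }j\notin J.\end{cases}$$

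i) The sequence $h_j$ increases strictly to $2$, $s_j\to0$, $z_{j+1}-z_j\to0$, and $z_j$ takes each of the values $0$ and $1$ infinitely often.

ii) For $j\in J$ and all $i$, we have $\ell_j(X_i)\le h_i^2+|z_i-z_j|$, with equality for $i=j$.

iii) For all $j$, the number $e_j:=\ell_j(X_{j+1})-\ell_j(X_j)$ satisfies
$$e_j\ge\max\{6(h_{j+1}-h_j),\ h_{j+1}^2-h_j^2+|z_{j+1}-z_j|\}.$$

iv) For all $j$, we have $\kappa_j:=\inf_{i\ge j+2}\big(\ell_j(X_i)-\ell_j(X_{j+1})\big)>0$.

*Proof.* The sequence is the concatenation of finite stages $l=0,1,\dots$. Put $c_l=2-2^{-l}$. Let $I_l$ be the open middle third of $[c_l,c_{l+1}]$, and let $b_l$ be its length. Apply Lemma 3 with
$$I=I_l,\qquad\beta=b_l^2,\qquad M=1-(c_{l+1}-c_l),$$
obtaining $D_l$, σ, $w_a$ and $r_a$. Choose $d=d_l>0$ so that $4d\le r_a$ for all $a\in D_l$, and so that the intervals $[a,a+3d]$ are disjoint and lie in $I_l$. Put
$$Z_a=a-c_l+\sum_{a'\in D_l,\ a'<a}r_{a'}.$$

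For even $l$, stage $l$ consists of the point $(c_l,0,0)$, followed by the pairs
$$A_a=(a,\ \sigma(a-),\ Z_a),\qquad B_a=(a+d,\ \sigma(a+),\ Z_a+r_a),$$
in increasing order of $a\in D_l$. For odd $l$, we use the same points with the third coordinate $z$ replaced by $1-z$. Let $J$ consist of the indices $j$ for which $X_j=A_a$ for some $a$, and for these put $w_j=w_a$. All third coordinates lie in $[0,1]$ by the choice of $M$.

Consider first a step with $j\notin J$. If it is the first step of a stage, then $|z_{j+1}-z_j|=h_{j+1}-h_j$. Otherwise, it leads from some $B_a$ to a point with first coordinate $a'\in D_l\cup\{c_{l+1}\}$. Then $|z_{j+1}-z_j|=a'-a$, where the case $a'=c_{l+1}$ uses the choice of $M$. Also $h_{j+1}-h_j=a'-a-d$ and $a'-a\ge3d$. In both cases,
$$|z_{j+1}-z_j|\le2(h_{j+1}-h_j).$$
Since $h_j+h_{j+1}\le4$, this gives iii). Moreover, $\kappa_j=6(h_{j+2}-h_{j+1})>0$.

Now let $j\in J$, with $X_j=A_a$ in stage $l$. Then $|z_{j+1}-z_j|=r_a\le b_l^4$, and
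$$e_j=h_{j+1}^2-h_j^2+r_a\ge2d+4d.$$
This completes the proof of i) and iii).

Assertion ii) is equivalent to
$$w_a(s_i-s_j)\le(h_i-h_j)(h_i-h_{j+1})+|z_i-z_j|,\tag{11}$$
where the product on the right is always nonnegative. Equality holds for $i=j$ and $i=j+1$. Three cases remain.

- If $X_i\in\{A_{a'},B_{a'}\}$ with $a'\in D_l$ and $a'>a$, then (10) bounds the left-hand side by $r_a+a'-a\le|z_i-z_j|$.
- If $X_i\in\{A_{a'},B_{a'}\}$ with $a'\in D_l$ and $a'<a$, then (10) bounds it by $a-a'\le|z_i-z_j|$.
- Otherwise, $h_i\notin(c_l,c_{l+1})$. The left-hand side is at most $b_l^2$, and the product is at least $b_l^2$.

Finally, let $i\ge j+2$. Then $h_i\ge a+3d$ and $|w_a(s_i-s_{j+1})|\le h_i-a$. The latter follows from (10) within stage $l$, and from $b_l^2\le b_l\le h_i-a$ for later stages. Hence
$$\ell_j(X_i)-\ell_j(X_{j+1})\ge2(h_i-a-d)-(h_i-a)\ge d,$$
which proves iv). ∎

We can now prove the main result.

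**Theorem 3.** There is a convex problem (FO) on $R^3$, with one constraint and a nonempty compact feasible set, such that every schedule admits a bounded warm-started run with the following properties.

i) Each $x_k$ is a nondominated solution of (FP($\rho_k$)) and depends only on $\rho_0,\dots,\rho_k$.

ii) $\limsup f^L_0(x_k)-\liminf f^L_0(x_k)\ge1/2$.

iii) Every cluster point is a nondominated solution of (FO). If the ratios are bounded, the cluster points fill a segment of length one on which $\tilde f$ is injective.

*Proof.* We use the objects of Lemma 4.

*Step 1. The objective.* Let
$$Y(h)=\sup_{j\ge0}\big((h_j+h_{j+1})h-h_jh_{j+1}\big).$$
The $j$-th term is the secant of the function $h^2$ through $h_j$ and $h_{j+1}$. Thus $Y(h_j)=h_j^2$, and $Y$ is affine on each $[h_j,h_{j+1}]$. Define
$$f^L_\alpha(x)=2\alpha+\max\Big\{Y(h)+|z-\alpha|,\ \sup_{j\in J}\big(\ell_j(x)-|z_j-\alpha|\big)\Big\},$$
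$$f^R_1(x)=\max\{f^L_1(x),\,6h+1\},\qquad f^R_0(x)=\max\{f^R_1(x),\,25-6h\},$$
$$f^R_\alpha=\alpha f^R_1+(1-\alpha)f^R_0.$$
The affine functions in the suprema have bounded coefficients, so all these functions are finite and convex. The maximum in $f^L_\alpha$ is 1-Lipschitz in α, so $f^L_\alpha$ is continuous and increasing in α. Also $f^L_1\le f^R_1\le f^R_0$. Hence the formulas define a convex fuzzy mapping $\tilde f$.

For all $x$ and α,
$$f^L_\alpha(x)\ge2\alpha+Y(h)+|z-\alpha|,\qquad f^R_1(x)\ge6h+1,\qquad f^R_0(x)\ge25-6h.\tag{12}$$
Call $x$ *tight* if $z\in[0,1]$ and all the inequalities (12) are equalities. Every $X_i$ is tight. For the left endpoints, this follows from Lemma 4 ii) and the triangle inequality. For the right endpoints, it follows from
$$f^L_1(X_i)\le7\le6h_i+1\le25-6h_i.$$

We record three consequences. First, by Lemma 4 iii), every $f\in\mathcal E$ satisfies
$$f(X_{j+1})-f(X_j)\le e_j,\qquad |f(X_i)-f(X_j)|\le6\quad\text{for all }i,j.\tag{13}$$
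Second, put $\Phi_j=f^L_{z_j}$ for $j\in J$, and $\Phi_j=f^R_1$ otherwise. Then
$$\Phi_j(x)-\Phi_j(X_j)\ge\ell_j(x)-\ell_j(X_j)\quad\text{for all }x.\tag{14}$$
Third,
$$\hat x\text{ tight and }\tilde f(x)\le\tilde f(\hat x)\quad\Longrightarrow\quad\tilde f(x)=\tilde f(\hat x).\tag{15}$$
Indeed, the two right endpoints in (12) force $h=\hat h$. The left endpoint with $\alpha=\hat z$ then forces $z=\hat z$. Now (12) gives $\tilde f(\hat x)\le\tilde f(x)$.

*Step 2. The constraint.* Put $\delta_0=1$ and $\mu_j=e_j/\delta_j$. Recursively, choose $\delta_{j+1}>0$ so small that
$$\delta_{j+1}\le\delta_j/2,\qquad 2\mu_j\delta_{j+1}\le\kappa_j,\qquad \mu_{j+1}\delta_j\ge6,\qquad \mu_{j+1}\ge(j+2)\mu_j.\tag{16}$$
Let $\pi_j=\sum_{i\ge j}\delta_i$, so that $\pi_j\to0$ and $\mu_j\pi_{j+1}\le\kappa_j$. Define
$$G_j(x)=\pi_j-\frac{\ell_j(x)-\ell_j(X_j)}{\mu_j},\qquad g(x)=\max\Big\{\|x\|-4,\ \sup_{j\ge0}G_j(x)\Big\}.$$
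The function $g$ is finite and convex. We claim that $g(X_i)=\pi_i$. Since $G_i(X_i)=\pi_i$ and $\|X_i\|<4$, it suffices to show that
$$\ell_j(X_i)-\ell_j(X_j)\ge\mu_j(\pi_j-\pi_i)\quad\text{for all }i,j.\tag{17}$$
Equality holds for $i=j$ and $i=j+1$. For $i\ge j+2$, the left-hand side is at least $e_j+\kappa_j\ge\mu_j\pi_j$. For $i<j$, it is at least $-6$, while the right-hand side is at most $-\mu_j\delta_{j-1}\le-6$. This proves the claim.

Thus $p(X_i)=\pi_i$. The feasible set is compact and contains all cluster points of $(X_i)$.

*Step 3. The point $X_j$ is a nondominated solution of (FP(ρ)) whenever $0<\rho<\mu_j$.* Suppose that $\tilde P(x,\rho)\le\tilde P(X_j,\rho)$, and put $\Delta=p(x)-\pi_j$. Then
$$f(x)-f(X_j)\le-\rho\Delta\quad\text{for all }f\in\mathcal E.$$
By (12), $f^R_0+f^R_1\ge26$, with equality at $X_j$. Hence $\Delta\le0$. On the other hand, $p\ge G_j$ and (14) give
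$$-\mu_j\Delta\le\ell_j(x)-\ell_j(X_j)\le\Phi_j(x)-\Phi_j(X_j)\le-\rho\Delta,$$
so $\Delta\ge0$. Therefore $\Delta=0$, and (15) yields $\tilde P(x,\rho)=\tilde P(X_j,\rho)$.

*Step 4. The run.* Let $x_0=X_j$, where $j$ is the first index with $\mu_j>\rho_0$. Suppose that $x_k=X_j$ and $\rho_k<\mu_j$. Define $x_{k+1}$ as follows.

(a) If $\rho_{k+1}<\mu_j$, put $x_{k+1}=X_j$.

(b) If $\mu_j\le\rho_{k+1}<\mu_{j+1}$, put $x_{k+1}=X_{j+1}$.

(c) If $\rho_{k+1}\ge\mu_{j+1}$, put $x_{k+1}=X_i$, where $i$ is the first index with $\mu_i>\rho_{k+1}$ and $|z_i-z_j|\ge1/2$.

The index in (c) exists by Lemma 4 i), and it exceeds $j$. By Step 3, all iterates are nondominated. Condition (2) is trivial in case (a). In cases (b) and (c), it follows from (13) and, respectively,
$$e_j=\mu_j\delta_j\le\rho_{k+1}(\pi_j-\pi_{j+1}),\qquad 6\le\mu_{j+1}\delta_j\le\rho_{k+1}(\pi_j-\pi_i).$$
We thus have a bounded warm-started run satisfying i).

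Since $\rho_k\to\infty$, the index of the current point tends to infinity. If (c) occurs infinitely often, then $z$ changes by at least $1/2$ infinitely often. Otherwise, the run visits all $X_j$ from some index on, so $z$ equals both $0$ and $1$ infinitely often. Since $f^L_0(X_j)=h_j^2+z_j$ and $h_j\to2$, ii) follows.

Every cluster point has the form $(2,0,z)$ and is feasible. It is tight by continuity, hence nondominated by (15). If $\rho_{k+1}\le q\rho_k$, then (c) cannot occur for $j\ge q$, because $\rho_{k+1}<q\mu_j\le\mu_{j+1}$. By Lemma 4 i), every $z\in[0,1]$ then gives a cluster point. Finally, $f^L_0(2,0,z)=4+z$, which proves iii). ∎

**Remark 3.** By i), the theorem also covers rules that choose $\rho_{k+1}$ after inspecting $x_0,\dots,x_k$, provided the parameters increase to infinity.

Moreover, a move of type (b) is a straight descent path for all endpoints simultaneously. To see this, parametrize the segment from $X_j$ to $X_{j+1}$ by $[0,1]$. On it, $p=G_j$ decreases at rate $\delta_j$. Each $f\in\mathcal E$ is convex and lies above its minorant from (12), with equality at $X_{j+1}$. That minorant has slopes at most $e_j$. Hence the left derivative of $f$ at $X_{j+1}$, and therefore every slope of $f$ on the segment, is at most $e_j=\mu_j\delta_j$. So $f+\rho p$ is nonincreasing along the segment for $\rho\ge\mu_j$.

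By Remark 2, the Slater condition ends the oscillation. However, it does not by itself bound the number of oscillations.

**Corollary 1.** Let $\tilde f$ be the objective of Theorem 3, let the schedule have bounded ratios, and let $r$ be a positive integer. There is a convex constraint satisfying the Slater condition, with a compact feasible set, for which some warm-started run in $[1,2]\times[0,1]^2$ has the following property: along it, $f^L_0$ alternately rises and falls by at least $1/2$, at least $r$ times.

*Proof.* Fix a large $N$, and use the constraint
$$g(x)=\max\{\|x\|-4,\ G_0(x)-\pi_N,\dots,G_{N-1}(x)-\pi_N\}.$$
By (17), $g(X_i)=\pi_i-\pi_N$ for $i\le N$. Each $\ell_j$ is strictly increasing in $h$, so $X_N+(1,0,0)$ is a Slater point. Step 3 remains valid for $j<N$. It holds for $X_N$ and every $\rho>0$, since then $\Delta=p(x)\ge0$ automatically.

Start at a fixed $X_j$ with $j\ge q$ and $\mu_j>\rho_0$. Apply (a) and (b) until $X_N$ is reached, and stay there. This run visits $X_j,\dots,X_N$. The assertion follows for large $N$ from $f^L_0(X_i)=h_i^2+z_i$ and Lemma 4 i). ∎

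## 6 The Divergence of the Method for an Invex Fuzzy Problem in Two Variables

Next, we show that convexity cannot be replaced by invexity in Theorem 2.

**Theorem 4.** For every schedule, there is an invex problem (FO) on $R^2$, with a continuous objective and one convex constraint, which has a bounded warm-started run of nondominated solutions along which $\tilde f(x_k)$ diverges.

*Proof.* Multiplying the constraint by a positive constant rescales the schedule, so we may assume that $\rho_0\ge3/2$. For $0<\alpha\le1$ and $r\ge0$, put
$$\tau(\alpha)=\frac1{\alpha(1-\ln\alpha)},\qquad \varphi_\alpha(r)=\tau(\alpha)(\alpha-r)^+=\frac{(1-r/\alpha)^+}{1-\ln\alpha},$$
and let $\varphi_0=0$. The function τ is decreasing, and $\int_0^1\tau=\infty$. The function $\varphi_\alpha(r)$ takes values in $[0,1]$. It is jointly continuous, nondecreasing in α, and convex and Lipschitz in $r$ for each α.

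Write $x=(s,u)$ and $r=(u^+)^2$, and define
$$f^L_\alpha(x)=-u+\varphi_\alpha(r),\qquad f^R_\alpha(x)=-u+2-\alpha+|s-\alpha|,\qquad g(x)=r.$$
Here $f^R_\alpha$ is nonincreasing in α, and $f^L_1\le f^R_1$. These formulas therefore define a continuous fuzzy mapping with locally Lipschitz endpoints.

*Step 1. Invexity.* Let $\eta(x,\hat x)=(s-\hat s,\eta_2)$, where
$$\eta_2=\frac{r-\hat r}{2\hat u}\quad\text{if }\hat u>0,\qquad \eta_2=u-\hat u+1\quad\text{if }\hat u\le0.$$
The term $|s-\alpha|$ satisfies the invexity inequality by convexity.

Suppose that $\hat u>0$. Then $u-\hat u\le u^+-\hat u\le\eta_2$, which handles the term $-u$. The function $g$ and the term $\varphi_\alpha(r)$ have the form $\psi(r)$ with ψ convex. Their generalized gradients in $u$ consist of the numbers $2\hat u\zeta$, $\zeta\in\partial\psi(\hat r)$, and
$$\psi(r)-\psi(\hat r)\ge\zeta(r-\hat r)=2\hat u\zeta\,\eta_2.$$

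Suppose that $\hat u\le0$. Then $g$ and $\varphi_\alpha(r)$ are continuously differentiable near $\hat x$, with zero gradient at $\hat x$. The required inequalities follow from $g(x)\ge0=g(\hat x)$ and $\varphi_\alpha(r)-\varphi_\alpha(0)\ge-1$.

*Step 2. The run.* The function $\omega(r)=\tau(r)+1/(2\sqrt r)$ decreases continuously and strictly from ∞ to $3/2$ on $(0,1]$. Define
$$r_k=\omega^{-1}(\rho_k),\qquad u_k=\sqrt{r_k},\qquad t_k=\int_{r_{k+1}}^{r_k}\tau(r)\,dr.$$
Since $r_k\downarrow0$, we have $\sum_kt_k=\infty$. We can thus choose $s_k\in[0,1]$ with $|s_{k+1}-s_k|\le t_k$, taking each of the values $0$ and $1$ infinitely often. Put $x_k=(s_k,u_k)$.

Because $\tau(\alpha)\le\tau(r)$ for $r<\alpha$, we have $\varphi_\alpha(r_{k+1})-\varphi_\alpha(r_k)\le t_k$. Hence every $f\in\mathcal E$ satisfies
$$f(x_{k+1})-f(x_k)\le u_k-u_{k+1}+t_k=\int_{r_{k+1}}^{r_k}\omega(r)\,dr\le\rho_{k+1}(r_k-r_{k+1}),$$
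which is (2).

*Step 3. Nondominance.* Take $\alpha=r_k$. For $u\ge0$, the function $f^L_\alpha+\rho_kg$ equals $-\sqrt r+\varphi_\alpha(r)+\rho_kr$. This is strictly convex in $r$, and its left derivative at $r_k$ is $\rho_k-\omega(r_k)=0$. For $u<0$, the function exceeds its value at $u=0$. It is therefore minimized exactly when $u=u_k$.

Thus $\tilde P(x,\rho_k)\le\tilde P(x_k,\rho_k)$ forces $u=u_k$. The right endpoint with $\alpha=s_k$ then forces $s=s_k$. Hence $x_k$ is nondominated. Finally, $f^R_0(x_k)=2-u_k+s_k$ diverges. ∎

## 7 The Choice of the Penalty Parameters

It remains to show that bounded ratios are needed in Theorems 1 and 2.

**Example 1.** Suppose that $\sup_k\rho_{k+1}/\rho_k=\infty$. Choose $k_0<k_1<\dots$ with $\rho_{k_l+1}\ge2^{l+4}\rho_{k_l}$. Let ψ be the continuous function that vanishes on $(-\infty,0]$, has slope $1/(2\rho_{k_l})$ on $[2^{-l-1},2^{-l}]$ for each $l\ge0$, and has slope $1/(2\rho_{k_0})$ on $[1,\infty)$. It is convex and nondecreasing. Consider the convex problem on $R$ given by
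$$f^L_\alpha(x)=x,\qquad f^R_\alpha(x)=\max\{x,4-x\},\qquad g(x)=\psi(|x|-1).$$
Put $y_l=(-1)^l(1+2^{-l})$, and let $x_k=y_l$ for $k_{l-1}<k\le k_l$, where $k_{-1}=-1$.

Suppose that $\rho\le\rho_{k_l}$ and $\tilde P(x,\rho)\le\tilde P(y_l,\rho)$. The sum of the two endpoint functions is at least $4$, with equality at $y_l$. Hence $g(x)\le g(y_l)$, and so $|x|\le|y_l|\le2$. The two endpoint inequalities now give
$$|x-y_l|\le\rho\big(g(y_l)-g(x)\big)\le|x-y_l|/2.$$
Thus $x=y_l$, and every iterate is nondominated. Condition (2) holds because
$$\rho_{k_l+1}\big(g(y_l)-g(y_{l+1})\big)=2^{-l-2}\rho_{k_l+1}/\rho_{k_l}\ge4\ge|y_{l+1}-y_l|.$$
The sequence $f^L_0(x_k)$ has the two cluster values $\pm1$.

We can now state the complete classification.

**Theorem 5.** Fix $n\ge1$ and a schedule.

i) The values $\tilde f(x_k)$ converge along every bounded warm-started run of every convex problem (FO) on $R^n$ if and only if $n\le2$ and the schedule has bounded ratios.

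ii) They converge along every bounded warm-started run of every invex problem (FO) on $R^n$ with a continuous objective if and only if $n=1$ and the schedule has bounded ratios.

*Proof.* A convex problem is invex, and its objective is continuous by Proposition 1. Sufficiency therefore follows from Theorems 1 and 2.

Each of our examples extends to higher dimensions by adding variables on which the data do not depend and keeping them equal to zero along the run. Hence Example 1 shows that bounded ratios are necessary in both parts. Theorem 3 excludes $n\ge3$ in i), and Theorem 4 excludes $n\ge2$ in ii). ∎

## 8 Conclusions

We have determined when the convergence theorem of [1] can be strengthened, without a constraint qualification, to the convergence of all fuzzy objective values along bounded warm-started runs. Bounded ratios of the penalty parameters are always necessary. Given them, the strengthening holds for convex problems exactly up to dimension two, and for invex problems with a continuous objective exactly in dimension one. From three variables on, no rule for increasing the penalty parameters can guarantee it, even for a convex problem with one constraint and a compact feasible set.

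The negative results assert that divergent runs exist, and they do not assert that every run diverges. A general convergence guarantee must therefore come from a constraint qualification, from further restrictions on the data, or from a selection rule stronger than descent from the previous iterate.
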